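# The size of parallel perceptrons: sharp approximation exponents and the cost of equal votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel perceptron adds the binary outputs of a layer of threshold gates and rescales the sum. Auer, Burgsteiner, and Maass showed that such circuits are universal approximators, but did not determine how many gates they need. We determine this number, up to logarithmic factors, for every Hölder smoothness $s>0$ and every dimension $d\ge2$. Uniform accuracy $\varepsilon$ takes about $\varepsilon^{-\kappa}$ gates, where

$$\kappa=\max\Big\{\frac ds,\ 1+\frac{d-1}{2s}\Big\}.$$

The upper bound has no logarithmic factor unless $s=(d+1)/2$. Below this critical smoothness, equal votes attain the optimal exponent known for arbitrary real output weights. Above it, the exponent is governed by the integrality of the vote, and the lower bound is polynomially larger than the one given by counting. In this range equal votes have a real cost: two different vote sizes already save a power of $1/\varepsilon$. The same exponent $\kappa$ holds for soft winner-take-all circuits.

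*Keywords:* Parallel perceptrons; Committee machines; Approximation rates; Lower bounds; Discrepancy

## 1. Introduction

A committee of perceptrons with equal votes has only one layer of weights to tune. Auer, Burgsteiner, and Maass (2008, Theorem 2.1 and Corollary 2.2) proved that it can nevertheless approximate every continuous function from a compact set into $[-1,1]$. Their proof simulates the soft winner-take-all circuits of Maass (2000), and it bounds the size of the committee only in terms of an auxiliary sigmoidal network. Two questions remain. How large must the committee be? Is anything lost by giving all members the same vote?

Much more is known when the output weights are arbitrary real numbers. For smoothness $s\le(d+1)/2$, accuracy $\varepsilon$ is then attained with $O(\varepsilon^{-d/s})$ threshold gates. Petrushev (1998) proved this in $L^2$. The uniform bound is due to Yang and Zhou (2024) for $s<(d+1)/2$, and to Mao, Siegel, and Xu (2024) for Sobolev classes including the endpoint. Uniform bounds of this kind rest on discrepancy theory (Matoušek, 1995; Ma, Siegel, & Xu, 2022; Siegel, 2023). A counting argument shows that the exponent $d/s$ cannot be lowered.

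For smoother functions these results give $O(\varepsilon^{-2d/(d+1)})$ gates, and Mao et al. (2024) list the range $s>(d+1)/2$ as open. Siegel and Xu (2022) obtain faster $L^2$ rates on spectral Barron classes, again with real output weights. Güntürk and Li (2021) study networks with one-bit weights, but these are deep and have analog gates.

We find the optimal exponent for parallel perceptrons at every smoothness. For $s>(d+1)/2$ it equals $1+(d-1)/(2s)$. This is smaller than $2d/(d+1)$, and larger than both the counting exponent $d/s$ and the exponent $1$ needed for a linear function. The main new ingredient is the lower bound. It uses Fourier multipliers that translate the hyperplanes whose normals lie in a narrow cone. These multipliers separate directions while keeping the vote integer-valued.

Section 2 states the results. Section 3 constructs the approximating circuits, and Section 4 proves the lower bound. Unequal votes and winner-take-all circuits are treated in Section 5. A discrepancy estimate is proved in Appendix A.

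## 2. Parallel perceptrons have two approximation regimes

Fix $d\ge2$ and let $Q=[-1,1]^d$. A *gate* is a function $\operatorname{sgn}(w\cdot x-b)$, where $\operatorname{sgn}0=1$. Constant gates are allowed, and the bias is not counted among the $d$ inputs. A *vote sum* $G$ is a sum of finitely many gates. A *parallel perceptron* with $n$ gates and *resolution* $\rho\in[1,n]$ outputs $G/\rho$, clipped to $[-1,1]$.

Write $s=\ell+\beta$ with an integer $\ell\ge0$ and $0<\beta\le1$. Let $\mathcal H^s$ consist of the functions on $\mathbb R^d$ whose partial derivatives of order at most $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $\beta$-Hölder with constant $1$. Approximation within $\varepsilon$ always refers to the uniform norm on $Q$. Let $n_s(\varepsilon)$ be the least $n$ such that every $h\in\mathcal H^s$ is approximated within $\varepsilon$ by a parallel perceptron with at most $n$ gates.

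The letters $c,C$ denote positive constants that depend only on $d$ and $s$ and may change from line to line. Put

$$\kappa_0=1+\frac{d-1}{2s},\qquad \kappa=\max\{d/s,\ \kappa_0\}.$$

Thus $\kappa=\kappa_0$ exactly when $s\ge(d+1)/2$.

**Theorem 2.1.** *Let $0<\varepsilon<1/2$. Every $h\in\mathcal H^s$ is approximated within $\varepsilon$ by a parallel perceptron with integer resolution $\rho\le C\varepsilon^{-\kappa_0}$ and at most $C\varepsilon^{-\kappa}$ gates. If $s=(d+1)/2$, the bound on the number of gates has an additional factor $\log(1/\varepsilon)$.*

**Theorem 2.2.** *Let $B>0$ and $0<\varepsilon<\varepsilon_0(d,s,B)$. There is $h\in\mathcal H^s$ such that every parallel perceptron with at most $\varepsilon^{-B}$ gates that approximates $h$ within $\varepsilon$ has resolution*

$$\rho\ge c\,\varepsilon^{-\kappa_0}\big(\log(1/\varepsilon)\big)^{-d/2}.$$

*If $s$ is not an integer, $h$ can be chosen independently of $\varepsilon$ and $B$.*

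**Corollary 2.3** (Optimal size of parallel perceptrons). *For every $s>0$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-\kappa}\big(\log(1/\varepsilon)\big)^{-d/2}\le n_s(\varepsilon)\le C\varepsilon^{-\kappa},$$

*with an additional factor $\log(1/\varepsilon)$ on the right if $s=(d+1)/2$.*

**Proof.** The upper bound is Theorem 2.1. If $\kappa=\kappa_0$, the lower bound follows from Theorem 2.2 with $B=\kappa$, since $n\ge\rho$.

If $\kappa=d/s$, we use the standard counting argument. Take a grid in $Q$ with spacing $C\varepsilon^{1/s}$ and $K\asymp\varepsilon^{-d/s}$ points. Sums of disjoint smooth bumps show that every assignment of values $\pm2\varepsilon$ to the grid extends to a member of $\mathcal H^s$. Hence vote sums with at most $n=n_s(\varepsilon)$ gates realize all $2^K$ sign patterns. One gate realizes at most $CK^d$ patterns. Therefore $(CK^d+1)^n\ge2^K$, and $n\ge cK/\log K$. ∎

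**Remark 2.4.** (a) Up to logarithmic factors, the worst-case error with $n$ gates is $n^{-s/d}$ for $s\le(d+1)/2$, and $n^{-2s/(2s+d-1)}$ for $s\ge(d+1)/2$.

(b) The proof of Theorem 2.1 applies to any $h$ with $|h|\le1$ and finite Hölder norm, with $C$ depending on that norm. By density and rescaling, it contains the qualitative universal approximation theorem.

(c) The lower bound does not depend on the convention $\rho\le n$. The functions constructed for Theorem 2.2 satisfy $h(0)\ge c$, which forces $n\ge|G(0)|\ge c\rho$ in any case.

## 3. Constructing small parallel perceptrons

We split the target into polynomials of dyadic degrees, write each as a sum of few ridge functions, and replace the ridge functions by staircases. The rounding errors of $M$ staircases can be made to add up to about $\sqrt M$ rather than $M$. A similar cancellation between randomly shifted families of parallel lines is used by Korsky (2026). To avoid the logarithmic loss of random choices, we use the classical halving method of discrepancy theory (see Matoušek, 1999).

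### 3.1. Using few directions

Let $\Omega$ be the ball of radius $2\sqrt d$ about the origin.

**Lemma 3.1.** *Let $P$ be a polynomial of degree at most $m$, where $m\ge1$, with $|P|\le a$ on $\Omega$. There are $M\le Cm^{d-1}$ unit vectors $\omega_j$ and univariate polynomials $\phi_j$ such that*

$$P(x)=\sum_{j=1}^M\phi_j(\omega_j\cdot x),\qquad \sum_{j=1}^M\int_{-\sqrt d}^{\sqrt d}|\phi_j'|\le Cam^{(d+1)/2}.$$

**Proof.** Rescale $\Omega$ to the unit ball, so that the interval of integration becomes $[-1/2,1/2]$. Let $U_\nu$ be the orthonormal polynomials for the weight $(1-t^2)^{(d-1)/2}$ on $[-1,1]$. The ridge expansion of Petrushev (1998) states that

$$P(x)=\sum_{\nu=0}^m\gamma_\nu\int_{S^{d-1}}F_\nu(\omega)U_\nu(\omega\cdot x)\,d\omega,\tag{1}$$

where

$$F_\nu(\omega)=\int_\Omega P(y)U_\nu(\omega\cdot y)\,dy,\qquad \gamma_\nu=\frac{(\nu+1)\cdots(\nu+d-1)}{2(2\pi)^{d-1}}.$$

Integrating (1) against $P$ gives $\sum_\nu\gamma_\nu\int F_\nu^2=\|P\|_{L^2(\Omega)}^2\le Ca^2$.

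The polynomials of degree at most $2m$ on the sphere form a space of dimension at most $Cm^{d-1}$. By Carathéodory's theorem they are integrated exactly by a formula with $M\le Cm^{d-1}$ nodes $\omega_j$ and positive weights $\alpha_j$. Since $F_\nu$ is a polynomial of degree at most $\nu$, (1) gives the required representation with

$$\phi_j=\alpha_j\sum_{\nu\le m}\gamma_\nu F_\nu(\omega_j)U_\nu.$$

By the Gegenbauer differential equation, the derivatives $U_\nu'$ are orthogonal for the weight $(1-t^2)^{(d+1)/2}$, with squared norms $\nu(\nu+d)$. This weight is bounded below on $[-1/2,1/2]$. Two applications of Cauchy–Schwarz and exactness for $F_\nu^2$ give

$$\begin{aligned}\sum_j\int_{-1/2}^{1/2}|\phi_j'|&\le C\sum_j\alpha_j\Big(\sum_\nu\nu(\nu+d)\gamma_\nu^2F_\nu(\omega_j)^2\Big)^{1/2}\\&\le C\Big(\sum_\nu\nu(\nu+d)\gamma_\nu^2\int F_\nu^2\Big)^{1/2}\le Cam^{(d+1)/2}.\qquad∎\end{aligned}$$

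### 3.2. Rounding to equal votes

A *slab* is a set $\{x:t\le\omega\cdot x<t'\}$. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Suppose that no point lies in more than $M\ge1$ of the slabs $\Sigma_1,\dots,\Sigma_N$. Then there are signs $\sigma_i$ with*

$$\sup_x\Big|\sum_i\sigma_i1_{\Sigma_i}(x)\Big|\le C\sqrt M\,\log^{3/2}\big(2+NM^{-d/(d-1)}\big).$$

**Proposition 3.3.** *For $P$ as in Lemma 3.1 there is a vote sum $G$ with at most $C(am^{(d+1)/2}+m^{d-1})$ gates such that, on $Q$,*

$$|G-P|\le Cm^{(d-1)/2}\log^{3/2}\big(2+am^{-(d-1)/2}\big).$$

**Proof.** Apply Lemma 3.1 to $P/2$ and split each $\phi_j$ into its increasing and decreasing parts. A decreasing function of $\omega\cdot x$ is an increasing function of $-\omega\cdot x$. After relabelling, we have on $Q$

$$P(x)/2=z+\sum_{j=1}^M\psi_j(\omega_j\cdot x),$$

where each $\psi_j$ is continuous, nondecreasing and zero on $(-\infty,-\sqrt d]$. Continue $\psi_j$ to the right of $\sqrt d$ so that it rises to the integer $v_j=\lceil\psi_j(\sqrt d)\rceil$ and stays there. Adding zero functions, we may assume $m^{d-1}\le M\le Cm^{d-1}$. Then

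$$V:=\sum_jv_j\le C(am^{(d+1)/2}+m^{d-1}),\qquad |z|\le a+V.$$

Choose $l$ with $2^l\ge M$ and replace $\psi_j$ by $2^{-l}\lfloor2^l\psi_j\rfloor$. The total error is at most $1$. The $j$th term is now a sum of $2^lv_j$ steps of the form $2^{-l}1[\omega_j\cdot x\ge t]$.

If $l\ge1$, sort the thresholds for each $j$ and group them into consecutive pairs $t\le t'$. Keep one step of each pair and double its height. This changes the function by

$$\pm2^{-l}1[t\le\omega_j\cdot x<t'],$$

and we are free to choose the sign. There are at most $2^lV$ such slabs, and those belonging to the same $j$ are disjoint. By Lemma 3.2 we can therefore pass from $l$ to $l-1$ with error at most

$$C2^{-l}\sqrt M\log^{3/2}(2+2^lV/m^d).$$

Repeat until $l=0$. The errors sum to at most $C\sqrt M\log^{3/2}(2+V/m^d)$, which is within the asserted bound.

There remain $V$ steps of height $1$. Twice such a step is a gate plus $1$. Finally, round the constant $2z+V$ to an integer and realize it by at most $2a+3V+1$ constant gates. ∎

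### 3.3. Combining the scales

**Proof of Theorem 2.1.** By Jackson's theorem there are polynomials $h_k$ of degree at most $2^k$ with $|h-h_k|\le C2^{-ks}$ on $\Omega$. Put $P_0=h_0$ and $P_k=h_k-h_{k-1}$, so that $|P_k|\le C2^{-ks}$ on $\Omega$.

For any $\rho\ge1$, Proposition 3.3 applied to $\rho P_k$ gives a vote sum $G_k$ with at most

$$C\big(\rho\,2^{k((d+1)/2-s)}+2^{k(d-1)}\big)\tag{2}$$

gates and

$$|G_k-\rho P_k|\le C2^{k(d-1)/2}\log^{3/2}\big(2+\rho\,2^{-k(s+(d-1)/2)}\big).\tag{3}$$

Let $m=2^K$, $\rho=\lceil m^{s+(d-1)/2}\rceil$ and $G=\sum_{k\le K}G_k$. On $Q$,

$$|G/\rho-h|\le Cm^{-s}+\frac C\rho\sum_{k\le K}2^{k(d-1)/2}(1+K-k)^{3/2}\le Cm^{-s}.$$

Choose $m\asymp\varepsilon^{-1/s}$ so that this is at most $\varepsilon$. Clipping does not increase the error.

The sum of (2) over $k\le K$ is $O(m^d)$ for $s<(d+1)/2$, $O(m^d\log m)$ for $s=(d+1)/2$, and $O(\rho)$ for $s>(d+1)/2$. If necessary, add cancelling pairs of constant gates to ensure $n\ge\rho$. ∎

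## 4. Why equal votes require high resolution

The target will be a sum of $M$ plane waves with separated directions. If the resolution is too low, each wave has an amplitude of only a small fraction of one vote. We construct $M$ operators, each of which isolates one wave and maps vote sums to integer-valued functions. They act on essentially disjoint sets of frequencies, so one of them receives only an $O(1/M)$ share of the squared error. This produces an integer-valued function that closely follows a wave of small amplitude, which is impossible.

One difficulty is that the error is controlled only on $Q$, and may be very large elsewhere. We show that the outside contributes essentially a polynomial of low degree, and that no such polynomial can help, however large it is.

Throughout this section $m$ is a sufficiently large real number, and $Q'=[-1/2,1/2]^d$. An *exponential sum* is a finite sum $u=\sum_\xi c_\xi e^{i\xi\cdot x}$ with frequencies $\xi\in\mathbb R^d$. We put $\|u\|_*=\sum|c_\xi|$.

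### 4.1. Choosing the target

Let

$$N=\big\lfloor m(\log m)^{-d/(d-1)}\big\rfloor,\qquad M=N^{d-1},\qquad \lambda=\frac m{2000\sqrt d}.$$

The Rudin–Shapiro signs $\sigma_0,\sigma_1,\dots$ satisfy $|\sum_{k<N}\sigma_ke^{ikt}|\le5\sqrt N$ for all $N$ and all real $t$ (Rudin, 1959). For $j\in\{0,\dots,N-1\}^{d-1}$ put

$$\sigma_j=\sigma_{j_1}\cdots\sigma_{j_{d-1}},\qquad \xi_j=m(j/N,1),\qquad \omega_j=\xi_j/|\xi_j|,$$

and define

$$W_m(x)=M^{-1/2}\sum_j\sigma_j\cos(\xi_j\cdot x).$$

The corresponding complex sum factors over the coordinates, so $|W_m|\le5^{d-1}$ on $\mathbb R^d$. Bernstein's inequality gives

$$|\partial^\alpha W_m|\le5^{d-1}m^{|\alpha|}.\tag{4}$$

**Proposition 4.1.** *Let $B\ge1$, $m\ge m_0(d,B)$ and $m^{-B}\le a\le1$. Let $P$ be a real exponential sum with frequencies $|\xi|\le\lambda$ and $\|P\|_*\le m^B$. If $G$ is a vote sum with at most $m^B$ gates and $1\le\rho\le\sqrt M/(32a)$, then*

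$$\|G/\rho-P-aW_m\|_{L^2(Q)}\ge a/30.$$

The proof needs three lemmas.

### 4.2. Keeping a small wave away from the integers

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

**Lemma 4.2.** *Let $m\ge200$, $0\le A\le1/16$ and $\theta\in\mathbb R$. Every real univariate polynomial $S$ of degree at most $m/200$ satisfies*

$$\int_{-1/2}^{1/2}\big\langle S(t)+A\cos(mt+\theta)\big\rangle\,dt\ge A/20.$$

**Proof.** After rescaling, consider $\Phi(t)=S(t)+A\cos(t+\theta)$ on an interval of length $m$. This interval contains $\lfloor m/(4\pi)\rfloor$ disjoint open blocks of length $4\pi$. Discard every block containing a zero of $S'$, $S''$ or $S'\pm1/(4\pi)$, ignoring those of the four polynomials that vanish identically. At most $m/50$ blocks are discarded, so at least $m/20$ remain.

It suffices to show that $\int_J\langle\Phi\rangle\ge A$ for each remaining block $J$. On $J$ the derivative $S'$ is monotone and does not change sign. Replacing $\Phi$ by $-\Phi$ if necessary, which shifts $\theta$ by $\pi$, we may assume $S'\ge0$.

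*Case 1: $S'\le1/(4\pi)$ on $J$.* The points $t$ in the first half of $J$ with $\cos(t+\theta)\le-1/2$ form a set of measure $2\pi/3$. For these points,

$$A\le\Phi(t+\pi)-\Phi(t)\le\tfrac14+2A<\tfrac12.$$

Hence $\langle\Phi(t)\rangle+\langle\Phi(t+\pi)\rangle\ge A$. Integration gives $2\int_J\langle\Phi\rangle\ge2\pi A/3\ge2A$.

*Case 2: $S'\ge1/(4\pi)$ on $J$.* Van der Corput's lemma states that $|\int_Je^{if}|\le3/\inf_J|f'|$ when $f'$ is monotone (Stein, 1993, Chapter VIII). Thus $|\int_Je^{2\pi iS}|\le6$, and

$$2\pi\int_J\langle S\rangle\ge\int_J(1-\cos2\pi S)\ge4\pi-6>2\pi.$$

Consequently $\int_J\langle\Phi\rangle\ge1-4\pi A\ge A$. ∎

### 4.3. Translating the hyperplanes in one cone

Put

$$L=\lceil(\log m)^{1+1/d}\rceil,\qquad R=L\log L,\qquad r=L(\log L)^2/m.$$

As $m\to\infty$, the quantity $e^{-L}$ decays faster than every power of $m$, and

$$L=o(R),\qquad R=o(rm),\qquad \frac1{Nr}\ge(\log m)^{1/d^2}.\tag{5}$$

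Let $\varphi(w)=\exp\big(\sum_{k=1}^d(1-\cosh w_k)\big)$. This function is even and entire, with $\varphi(0)=1$. It satisfies $|\varphi(w)|\le e^d$ when all $|\operatorname{Im}w_k|\le1$. Define $p_j(0)=0$ and

$$p_j(\xi)=\frac{\pi|\xi|}{|\xi_j|}\left[\varphi\Big(\frac{\xi/|\xi|-\omega_j}r\Big)-\varphi\Big(\frac{\xi/|\xi|+\omega_j}r\Big)\right].$$

Then

$$p_j(t\xi)=t\,p_j(\xi)\qquad\text{for all real }t.\tag{6}$$

Let $\mu_j(\xi)=e^{ip_j(\xi)}-1$ for $|\xi|\le e^L$, and $\mu_j(\xi)=0$ otherwise. On exponential sums define

$$T_ju=\sum_\xi\mu_j(\xi)c_\xi e^{i\xi\cdot x}.$$

By (6), $T_j$ maps real sums to real sums and annihilates constants. Moreover, if $w$ is a unit vector and $q$ is a univariate exponential sum with frequencies in $[-e^L,e^L]$, then

$$T_j\big[q(w\cdot x-b)\big]=q\big(w\cdot x-b+p_j(w)\big)-q(w\cdot x-b).\tag{7}$$

This identity is the reason why $T_j$ will preserve integrality.

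**Lemma 4.3.** *For large $m$ the following hold.*

(a) *For all $\xi$ we have $\sum_j|\mu_j(\xi)|^2\le5$. For all $j,k$ we have $|\mu_j(\pm\xi_k)+2\delta_{jk}|\le e^{-L}$.*

(b) *If $\lambda\le|\xi|\le e^L/2$ and $\tau$ is the Taylor polynomial of degree $L-1$ of $\eta\mapsto\mu_j(\xi+\eta)$ at $0$, then*

$$|\mu_j(\xi+\eta)-\tau(\eta)|\le10(2|\eta|/R)^L\qquad\text{for all }\eta\in\mathbb R^d.$$

**Proof.** (a) The $2M$ points $\pm\omega_j$ have mutual distances at least $c/N$. A unit vector is therefore at distance at least $c/(2N)$ from all but at most one of them. By (5), the corresponding values of $\varphi$ are at most

$$\exp\big(1-\cosh(c(\log m)^{1/d^2})\big)\le e^{-3L}.$$

Hence $|\mu_j(\xi)|\le e^{-L}$ for all but at most one $j$, and the sum is at most $4+Me^{-2L}\le5$. For $\xi=\pm\xi_k$ the exceptional index is $k$, and $|p_k(\pm\xi_k)\mp\pi|\le\pi e^{-3L}$.

(b) Fix a real unit vector $v$. On the complex disc $|z|\le cr|\xi|$, with $c$ small, the function $\zeta(z)=((\xi+zv)\cdot(\xi+zv))^{1/2}$ is holomorphic and has modulus at most $2|\xi|$. The vector $(\xi+zv)/\zeta(z)$ stays within distance $r$ of $\xi/|\xi|$. Thus $g(z)=p_j(\xi+zv)$ extends holomorphically to this disc, with $|g|\le C|\xi|/m$.

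Schwarz's lemma gives $|g(z)-g(0)|\le C|z|/(rm)$. By (5), the disc contains $\{|z|\le R\}$, and there $|g(z)-g(0)|\le1$. Since $g(0)$ is real, $|e^{ig(z)}-1|\le4$ for $|z|\le R$. The $k$th Taylor coefficient of $e^{ig}-1$ therefore has modulus at most $4R^{-k}$.

Take $\eta=|\eta|v$. If $|\eta|\le R/2$, the remainder is at most $8(|\eta|/R)^L$. Otherwise it is at most

$$2+4\sum_{k<L}(|\eta|/R)^k\le10(2|\eta|/R)^L.\qquad∎$$

### 4.4. Localizing to the cube

Let $D=\lfloor m/200\rfloor$. If $|\xi|\le2\lambda$ and $x\in Q'$, then $|\xi\cdot x|\le D/8$. Hence

$$\Big|e^{i\xi\cdot x}-\sum_{k<D}\frac{(i\xi\cdot x)^k}{k!}\Big|\le\frac{(D/8)^D}{D!}\le e^{-D}.\tag{8}$$

**Lemma 4.4.** *Let $m$ be large, and let $u$ be a real exponential sum with frequencies $|\xi|\le e^L/2$. There are an index $j$ and a real polynomial $S$ of degree at most $D$ such that*

$$\|T_ju-S\|_{L^2(Q')}\le\sqrt{5/M}\,\|u\|_{L^2(Q)}+e^{-L}\|u\|_*.$$

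**Proof.** We use a cutoff of Ehrenpreis type (see Hörmander, 1983, Chapter I). Put $b=4(L+2)$. Let $\chi_1$ be the convolution of $1_{[-3/4,3/4]}$ with $L+2$ copies of the uniform density on $[-1/b,1/b]$, and let $\chi(x)=\prod_k\chi_1(x_k)$. Then $0\le\chi\le1$, $\chi=1$ on $Q'$, and $\chi=0$ outside $Q$.

Normalize the Fourier transform by $\chi(x)=\int\hat\chi(\eta)e^{i\eta\cdot x}d\eta$. We have $|\hat\chi_1(t)|\le\min\{1,(b/|t|)^{L+2}\}$, so $\int|t|^k|\hat\chi_1|\le4b^{k+1}$ for $0\le k\le L$. It follows that

$$\int|\hat\chi|\le CL^d,\qquad\int|\eta|^L|\hat\chi(\eta)|\,d\eta\le(CL)^L.\tag{9}$$

Let $v_j\in L^2(\mathbb R^d)$ have Fourier transform $\mu_j\widehat{\chi u}$. Plancherel's theorem and Lemma 4.3(a) give $\sum_j\|v_j\|_2^2\le5\|u\|_{L^2(Q)}^2$. Fix $j$ with $\|v_j\|_2\le\sqrt{5/M}\,\|u\|_{L^2(Q)}$. On $Q'$ we have $v_j-T_ju=\sum_\xi c_\xi E_\xi$, where

$$E_\xi(x)=\int\big[\mu_j(\xi+\eta)-\mu_j(\xi)\big]\hat\chi(\eta)e^{i(\xi+\eta)\cdot x}\,d\eta.$$

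We claim that each $E_\xi$ is within $e^{-L}$, uniformly on $Q'$, of a polynomial of degree at most $D$.

*Case 1: $|\xi|\ge\lambda$.* The derivatives of $\chi$ vanish on $Q'$. Thus $\int\eta^\alpha\hat\chi(\eta)e^{i\eta\cdot x}d\eta=0$ for $x\in Q'$ and $0<|\alpha|<L$. We may therefore replace $\mu_j(\xi)$ in the integral by the polynomial $\tau(\eta)$ of Lemma 4.3(b). By (9) and (5),

$$|E_\xi|\le10(2CL/R)^L\le e^{-L}.$$

*Case 2: $|\xi|<\lambda$.* By (9), the region $|\eta|>\lambda$ contributes at most $4(CL/\lambda)^L$. In the remaining region, replace the exponential by the polynomial in (8). The error is at most $CL^de^{-D}$. For large $m$ these two bounds sum to at most $e^{-L}$.

This proves the claim. Sum over $\xi$, take real parts, and use that $Q'$ has volume $1$. ∎

### 4.5. Completing the lower bound

**Proof of Proposition 4.1.** Call a quantity *negligible* if it is $O(m^{-k})$ for every $k$, with constants depending only on $k,d,B$. The numbers $\rho$, $1/a$, $M$, $\|P\|_*$ and the number of gates are all bounded by fixed powers of $m$. Let $E$ denote the norm in the statement.

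Collect the gates that are constant on $Q$ into one constant $z$. The others can be written as $\operatorname{sgn}(w_i\cdot x-b_i)$ with $|w_i|=1$ and $|b_i|\le\sqrt d$. On $Q$ they agree with $q_\infty(w_i\cdot x-b_i)$, where $q_\infty(t)=\operatorname{sgn}\sin(t/\sqrt d)$. Consider the Fourier partial sum

$$q(t)=\frac4\pi\sum_{\substack{1\le k\le e^{L/2}\\k\text{ odd}}}\frac{\sin(kt/\sqrt d)}k.$$

We have $\|q\|_*\le CL$. For every unit vector $w$ and every real $b$, Parseval's identity gives

$$\|(q-q_\infty)(w\cdot x-b)\|_{L^2(Q)}\le Ce^{-L/4}.\tag{10}$$

Put $\tilde G=z+\sum_iq(w_i\cdot x-b_i)$ and $u=\tilde G-\rho P-\rho aW_m$. The frequencies of $u$ have length at most $e^L/2$, and $\|u\|_*$ is bounded by a fixed power of $m$. By (10), $\|u\|_{L^2(Q)}$ differs negligibly from $\rho E$.

Take $j$ and $S$ from Lemma 4.4. Up to errors that are negligible in $L^2(Q')$, the three terms of $T_ju$ are as follows.

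1. By (7) and (10), $T_j\tilde G$ equals the integer-valued function
$$Z=\sum_i\big[q_\infty(w_i\cdot x-b_i+p_j(w_i))-q_\infty(w_i\cdot x-b_i)\big].$$
2. By (8), $-\rho T_jP$ equals a real polynomial of degree at most $D$.
3. By Lemma 4.3(a), $-\rho aT_jW_m$ equals $A\sigma_j\cos(\xi_j\cdot x)$, where $A=2\rho a/\sqrt M\le1/16$.

Hence there are a real polynomial $S_1$ of degree at most $D$ and a negligible $\delta$ such that

$$\|Z+S_1+A\sigma_j\cos(\xi_j\cdot x)\|_{L^2(Q')}\le\sqrt{5/M}\,\rho E+\delta.$$

The last coordinate of $\xi_j$ is $m$. We may thus apply Lemma 4.2 on every segment of $Q'$ parallel to the last axis. Since $Z$ is integer-valued, the function on the left has $L^1(Q')$ norm at least $A/20$. Its $L^2(Q')$ norm is no smaller. Therefore

$$E\ge\frac a{10\sqrt5}-\sqrt M\,\delta\ge\frac a{30}$$

for large $m$. ∎

**Proof of Theorem 2.2.** By (4), the derivatives of order $\ell$ of $m^{-s}W_m$ change by at most $Cm^{-\beta}\min\{1,mt\}\le Ct^\beta$ over a distance $t$. So for a small constant $\gamma=\gamma(d,s)$ the function

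$$h(x)=\gamma\big(\cos x_1+m^{-s}W_m(x)\big)$$

belongs to $\mathcal H^s$ and satisfies $|h|\le1/2$. Choose $m$ so that $a:=\gamma m^{-s}=100\cdot2^{d/2}\varepsilon$.

Suppose that a parallel perceptron with at most $\varepsilon^{-B}$ gates approximates $h$ within $\varepsilon<1/2$. Its output on $Q$ lies strictly between $-1$ and $1$, so it equals $G/\rho$ there. Hence $\|G/\rho-h\|_{L^2(Q)}\le a/100$. Apply Proposition 4.1 with $P=\gamma\cos x_1$ and with a sufficiently large exponent, depending on $d,s,B$, in place of $B$. For small $\varepsilon$ it gives

$$\rho>\frac{\sqrt M}{32a}\ge c\,\varepsilon^{-1}m^{(d-1)/2}(\log m)^{-d/2}.\tag{11}$$

Since $m\asymp\varepsilon^{-1/s}$, this is the asserted bound.

If $s$ is not an integer, let $m_k=\Gamma^k$ for a large constant $\Gamma=\Gamma(d,s)$, and take instead

$$h(x)=\gamma\Big(\cos x_1+\sum_{k\ge1}m_k^{-s}W_{m_k}(x)\Big).$$

For $0<\beta<1$ we have $\sum_km_k^{-\beta}\min\{1,m_kt\}\le Ct^\beta$. So again $h\in\mathcal H^s$ and $|h|\le1/2$ for small $\gamma$.

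Given $\varepsilon$, choose the largest $k$ with $a:=\gamma m_k^{-s}\ge100\cdot2^{d/2}\varepsilon$, and put $m=m_k\asymp\varepsilon^{-1/s}$. Let $P$ consist of $\gamma\cos x_1$ and the terms before the $k$th. For small $\varepsilon$ we have $\|P\|_*\le m^d$. If $\Gamma$ is large, the frequencies of $P$ have length at most $\sqrt d\,m/\Gamma\le\lambda$, and the terms after the $k$th have total $L^2(Q)$ norm at most $a/100$. Thus $\|G/\rho-P-aW_m\|_{L^2(Q)}\le a/50$, and (11) follows as before. ∎

## 5. Further consequences

### 5.1. Two vote sizes are better than one

Above the critical smoothness, the lower bound is caused by the equality of the votes. It fails as soon as two committees may be scaled separately.

**Corollary 5.1.** *Let $s>(d+1)/2$, so that $\vartheta=(d-1)/(2s-2)<1$. Every $h\in\mathcal H^s$ is approximated within $\varepsilon<1/2$ by a function $G'/\rho'+G''/\rho''$, where the vote sums $G',G''$ together have at most*

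$$C\varepsilon^{-1-\vartheta(d-1)/(2s)}\log^{3/2}(1/\varepsilon)$$

*gates. For small $\varepsilon$ this is less than $n_s(\varepsilon)$ by a power of $1/\varepsilon$.*

**Proof.** We use the notation of Section 3.3. For the levels $\vartheta K<k\le K$, keep the resolution $\rho''=\lceil m^{s+(d-1)/2}\rceil$. For $k\le\vartheta K$, use

$$\rho'=m^{s+\vartheta(d-1)/2}K^{3/2}.$$

By (3), each group contributes an error $O(m^{-s})$. By (2), the number of gates is

$$O\big(\rho'+\rho''m^{\vartheta((d+1)/2-s)}+m^{d-1}\big).$$

The choice of $\vartheta$ makes the second term $O(m^{s+\vartheta(d-1)/2})$. The third is smaller, because

$$s+\frac{\vartheta(d-1)}2=1+(s-1)+\frac{(d-1)^2}{4(s-1)}\ge d.$$

Now take $m\asymp\varepsilon^{-1/s}$. ∎

### 5.2. Soft winner-take-all circuits

A soft winner-take-all circuit (Maass, 2000) has $\tilde n$ affine inputs $y_1,\dots,y_{\tilde n}$ and an integer parameter $1\le k\le\tilde n/2$. Its output $\tilde f$ is

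$$\frac{\#\{i:y_{\tilde n}\ge y_i\}-\tilde n/2}k,$$

clipped to $[0,1]$.

**Corollary 5.2.** *The bounds of Corollary 2.3 also hold for the least number of inputs with which $2\tilde f-1$ can approximate every member of $\mathcal H^s$ within $\varepsilon$.*

**Proof.** The proof of Theorem 2.1 of Auer et al. (2008) computes $2\tilde f-1$ by a parallel perceptron with $\tilde n+k\le3\tilde n/2$ gates. This transfers the lower bound.

Conversely, let $G=\sum_{i\le n}\operatorname{sgn}f_i$ with affine $f_i$, and let $\rho\le n$ be a positive integer. Use the inputs $-f_1,\dots,-f_n$ followed by $\rho$ zeros, and put $k=\rho$. The quotient above becomes $(G+\rho)/(2\rho)$. So $2\tilde f-1$ is $G/\rho$ clipped to $[-1,1]$, which transfers the upper bound. ∎

## 6. Discussion

We have determined the exponent in the universal approximation theorem for parallel perceptrons on all Hölder classes in dimension $d\ge2$. Up to smoothness $(d+1)/2$, tuning the output weights cannot improve this exponent. For smoother targets it can. The reason is that fine oscillations in many directions force the common vote to be small, and the slowly varying part of the target must then be assembled from these small votes as well.

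A gap of $(\log(1/\varepsilon))^{d/2}$ remains between our bounds, with one more logarithm at the critical smoothness. We have not tracked the dependence of the constants on $d$. The results concern representation, and they leave open whether the p-delta rule of Auer et al. (2008) finds circuits of nearly optimal size.

## Appendix A. Proof of Lemma 3.2

The argument is the chaining proof of Matoušek (1995), started at the size of the largest set. See Ezra (2013) for closely related size-sensitive bounds. We use two published results.

*Packing lemma* (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose that a set system on $k$ points has at most $Ct^d$ traces on every subset of $t\ge1$ points. Then, for $0<\Delta\le k$, a subfamily whose pairwise symmetric differences have size greater than $\Delta$ has at most $C_0(k/\Delta)^d$ members. Here $C_0\ge1$ depends only on $C$ and $d$. We call such a subfamily $\Delta$-separated.

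*Partial coloring lemma* (Lovett & Meka, 2015, Theorem 4 of the arXiv version, with the tolerance sent to zero by compactness). Let $y\in[-1,1]^k$, let $v_1,v_2,\dots$ be finitely many vectors in $\mathbb R^k$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le k/16$. Then some $y'\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|(y'-y)\cdot v_i|\le c_i\|v_i\|_2$ for all $i$.

Consider the sets $\{i:x\in\Sigma_i\}$ for $x\in\mathbb R^d$. Each has at most $M$ elements. They have $O(t^d)$ traces on any $t$ indices, because an arrangement of $2t$ hyperplanes has $O(t^d)$ faces.

Start from $y=0\in[-1,1]^N$ and proceed in rounds. In each round, restrict attention to the $k$ indices with $|y_i|<1$. Put $K=(32C_0)^{1/d}$. If $k<K^d$, round the remaining coordinates arbitrarily, at cost $O(1)$, and stop. Otherwise let

$$\Delta=\min\{M,Kk^{1-1/d}\}\le k,\qquad\Theta=(Kk^{1-1/d}/\Delta)^d\ge1.$$

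If $\Delta=M$, let $\mathcal N_0=\{\emptyset\}$. Otherwise let $\mathcal N_0$ be a maximal $\Delta$-separated family of traces. In both cases $|\mathcal N_0|\le k/32$, and every trace is within $\Delta$ of a member of $\mathcal N_0$.

For $l\ge1$, let $\mathcal N_l$ be a maximal $2^{-l}\Delta$-separated family of traces. The packing lemma gives $|\mathcal N_l|\le2^{ld}\Theta k/32$. Stop at the first $l$ with $2^{-l}\Delta<1$, when $\mathcal N_l$ contains every trace.

Give the vectors $1_S$, for $S\in\mathcal N_0$, the threshold $0$. For $l\ge1$ and $S\in\mathcal N_l$, choose $S'\in\mathcal N_{l-1}$ with $|S\triangle S'|\le2^{1-l}\Delta$, and give the vector $1_S-1_{S'}$ the threshold

$$c_l=4\sqrt{\log(2^{l(d+1)}\Theta)}.$$

The partial coloring lemma applies, since $k/32+\sum_{l\ge1}2^{-l}k/32\le k/16$. It fixes at least half of the remaining coordinates. By telescoping, the sum of $y$ over any trace changes by at most

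$$\sum_{l\ge1}c_l\sqrt{2^{1-l}\Delta}\le C\sqrt{\Delta\log(2\Theta)}.$$

Put $\Lambda=\log(2+NM^{-d/(d-1)})$. There are at most $C\Lambda$ rounds with $Kk^{1-1/d}>M$, and each costs at most $C\sqrt{M\Lambda}$. In the later rounds $\Theta=1$ and $\Delta\le M$ decreases geometrically, so together they cost at most $C\sqrt M$. The total is at most $C\sqrt M\Lambda^{3/2}$, and the final vector $y$ supplies the signs. ∎
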